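\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\clingo}{\texttt{clingo}}
\newcommand{\dlv}{\texttt{dlv}}
\newcommand{\pr}[1]{\langle#1\rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WO}{\mathit{WO}}
\newcommand{\lo}{\mathit{low}}
\newcommand{\hi}{\mathit{high}}
\newcommand{\md}{\mathit{mid}}
\newcommand{\mix}{\mathit{mix}}

\title{The Common Fragment of \clingo\ and \dlv\ Has\\ No Effective Syntax up to Strong Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a program with aggregates \emph{portable} if it has the same Here-and-There models under the semantics of \clingo\ and \dlv.
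We prove that no recursively enumerable class of portable programs contains a strongly equivalent version of every finite portable program.
The counterexamples use only \texttt{count} and no arithmetic.
The result holds even for $\Sigma^1_1$ classes, for infinite unions of their members, and when these members use arithmetic, disjunction and aggregates with several elements.
Its proof relies on infinite interpretations.
A second theorem shows that, in the language without these extensions, there is no such recursively enumerable class for safe programs over finite interpretations either.
That theorem fails if the class may contain unsafe rules.
Throughout, equivalence does not allow hidden auxiliary predicates.
\end{abstract}

\section{Introduction}

Two semantics for recursive aggregates dominate the practice of answer set programming.
The solver \clingo\ follows \citet{ferraris} and \citet{ag}, while \dlv\ follows \citet{flp}.
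They disagree on some programs, so it is useful to know which programs can be moved from one solver to the other.
\citet{ferraris} proved that the semantics agree when all aggregates are positive, that is, when negation occurs neither inside them nor in front of them.
\citet{hl} showed that only the recursive aggregates need to be positive.
Their condition applies to a complete program, and it can be lost when rules are added.

\citet{fh} recently gave an exact criterion for agreement in context.
They describe both semantics in the logic of Here-and-There and extend the theory of strong equivalence \citep{lpv,tru} to comparisons across the two.
By their Theorem~9, a program has the same Here-and-There models under both semantics iff the solvers agree on its union with every context that also has this property.
We call such programs \emph{portable}.
Their criterion applies to some programs that are not positive, such as
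\begin{align*}
&\texttt{p(1) :- \#sum\{X : q(X), not r(X)\} < 1.}\\
&\texttt{:- q(X), r(X).}
\end{align*}
Here, however, the constraint makes \texttt{not r(X)} redundant, and deleting it gives a strongly equivalent positive program.
Is every portable program a positive program in disguise?
If not, can the semantic criterion be replaced by some more generous syntactic one, without losing any program up to strong equivalence?
Such a class of programs would be an \emph{effective syntax} for the common fragment of the two solvers.

In this paper, we show that the common fragment has no effective syntax, and we do so in two settings.
Theorem~\ref{thm:fin} concerns safe programs in the language of \citeauthor{fh} and finite interpretations.
Theorem~\ref{thm:inf} concerns their unrestricted notion of strong equivalence.
It rules out every $\Sigma^1_1$ class, even in a much richer language.
As a consequence, every sound and effective proof system for their criterion misses a portable program together with all its strongly equivalent rewritings.

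Undecidability of portability would not imply these results, because an undecidable class can have an enumerable set of representatives.
Proposition~\ref{prop:mrdp} shows that this does happen when safe programs over finite interpretations may be represented by unsafe ones.

The question is modeled on that of \citet{st}, who proved that finite database queries have no effective syntax over some domains.
We know of no earlier lower bound of this kind for the agreement of aggregate semantics.
Related work gives rewritings with auxiliary atoms \citep{afg}, deductive systems for programs with counting \citep{fl}, and an extension of the Here-and-There treatment of aggregates to partial functions \citep{cfghp}.

\section{Preliminaries}

\paragraph{Programs.}
We use the language of \citet{fh}.
The ground terms are, in increasing order, $\mathit{inf}$, the numerals, the symbolic constants and $\mathit{sup}$.
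We assume that this order is decidable and has no greatest symbolic constant, as is the case when constants are ordered lexicographically.
A term is a ground term or a variable.
A \emph{basic literal} is an atom or a comparison, preceded by at most two occurrences of \emph{not}.
An \emph{aggregate atom} has the form
\[
\texttt{\#op}\{t_1,\dots,t_k : l_1,\dots,l_m\}\prec u,
\]
where the $t_i$ and the \emph{guard} $u$ are terms, the $l_i$ are basic literals, and $\prec$ is one of $=,\neq,<,>,\le,\ge$.
The expression in braces is its \emph{element}.
The operation \texttt{op} is \texttt{count} or \texttt{sum}.
The count of an infinite set of tuples is $\mathit{sup}$.
The weight of a tuple is its first member if that is a numeral, and $0$ otherwise.
The operation \texttt{sum} adds the weights, and returns $0$ if infinitely many are nonzero.

The head of a rule is an atom or $\bot$; in the second case the rule is a \emph{constraint}.
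The body is a finite list of basic literals and aggregate atoms, the latter also preceded by at most two occurrences of \emph{not}.
A program is a possibly infinite set of rules.
A variable is \emph{global} in a rule if it occurs outside the aggregate elements, and \emph{local} otherwise.
An \emph{instance} of a rule replaces its global variables by ground terms.

A rule is \emph{positive} if it has no double negation and no negation inside or in front of an aggregate atom.
Following \citet{flp}, a rule is \emph{safe} if each global variable occurs in an unnegated atom of the body outside the aggregates, and each local variable of an element occurs in an unnegated atom of that element.
In particular, a guard does not make a variable safe.

An \emph{extended program} may also use arithmetic terms, finite disjunctions of atoms as heads, and the operations \texttt{min} and \texttt{max}, all as in \citet{hl}, as well as several elements in one aggregate atom.
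Their \texttt{min} and \texttt{max} are constant on infinite sets.
Thus all four operations have the following property:
\begin{itemize}
\item[$(*)$] there is a set $\Omega$ of tuples such that $\texttt{op}(S)$ depends only on $S\cap\Omega$ and takes a single value whenever $S\cap\Omega$ is infinite.
\end{itemize}
Programs are not extended unless we say so.

\paragraph{Here-and-There models.}
An \emph{interpretation} is a set of ground atoms.
A \emph{pair} $\pr{H,I}$ consists of interpretations $H\subseteq I$, and it is \emph{finite} if $I$ is.
For the literals of an instance, \emph{\clingo-satisfaction} by $\pr{H,I}$ is defined as follows, where $I\models B$ means that $\pr{I,I}$ \clingo-satisfies $B$.
\begin{itemize}
\item An atom is satisfied if it belongs to $H$, and a comparison if it is true.
\item $\mathit{not}\ A$ is satisfied if $I\not\models A$, and $\mathit{not}\ \mathit{not}\ A$ if $I\models A$.
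\item For an aggregate atom, let $S(H,I)$ be the set of tuples produced by those ground substitutions for the local variables under which $\pr{H,I}$ satisfies $l_1,\dots,l_m$. With several elements we take the union. The atom is satisfied if $\texttt{op}(S(H,I))\prec u$ and $\texttt{op}(S(I,I))\prec u$.
\end{itemize}
The pair \emph{\dlv-satisfies} a body literal $B$ if $H\models B$ and $I\models B$.

An interpretation $I$ is a \emph{model} of a program if it contains a head atom of every instance whose body it satisfies.
For $x\in\{\clingo,\dlv\}$, a pair $\pr{H,I}$ is an \emph{$x$-model} if $I$ is a model and $H$ contains a head atom of every instance whose body the pair $x$-satisfies.

For programs that are not extended, these are the agg-ht-models of the translations $\tau^{\mathit{cli}}\Pi$ and $\tau^{\mathit{dlv}}\Pi$ of \citet{fh}, with the set-valued functions omitted because the atoms determine them.\footnote{We read their clause for $\tau^{\mathit{dlv}}(\mathit{not}\ A)$ as negating $\tau^{\mathit{dlv}}A$, as their examples do. Theorem numbers refer to the arXiv version.}
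By their Theorem~7, two programs are strongly equivalent for \clingo\ iff they have the same \clingo-models.
We use \emph{strongly equivalent} in this sense, also for extended programs.

\begin{definition}
A possibly extended program is \emph{portable} if its \clingo-models are its \dlv-models.
It is \emph{shared} if its \clingo-models are the \dlv-models of some extended program, finite or not.
It is \emph{finitely portable} or \emph{finitely shared} if the corresponding condition holds for finite pairs.
\end{definition}

Every portable program is shared.
Our counterexamples will be portable, while the classes that fail to express them only need to consist of shared programs.
We use the following elementary facts.

\begin{proposition}\label{prop:basic}
The following hold for extended programs.
\begin{enumerate}
\item[(a)] Any set of positive rules and constraints is portable.
\item[(b)] If $H\subseteq I$ are models of a shared program, then $\pr{H,I}$ is a \clingo-model of it. The same holds for finitely shared programs when $I$ is finite.
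\end{enumerate}
\end{proposition}

\paragraph{Effective classes.}
We identify finite programs with their G\"odel numbers.
A set of numbers is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by existential set quantifiers, and $\Pi^1_1$ if its complement is $\Sigma^1_1$.
Every recursively enumerable (r.e.) set, and indeed every arithmetical set, is $\Sigma^1_1$.

\section{Safe Programs and Finite Interpretations}\label{sec:fin}

A \emph{tile set} $\theta$ consists of tiles $1,\dots,\ell$ with a horizontal and a vertical compatibility relation.
It is \emph{periodic} if, for some $m\geq1$, the torus $(\mathbb Z/m\mathbb Z)^2$ can be tiled respecting both relations.
Periodicity is r.e.\ and undecidable \citep{gk}, so the tile sets that are not periodic do not form an r.e.\ set.

Let $\Gamma_\theta$ be the safe program
\begin{align}
&\texttt{p :- d(X), \#count\{Y : h(X,Y), d(Y), not p\} = 0.}\label{f1}\\
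&\texttt{p :- d(X), \#count\{Y : v(X,Y), d(Y), not p\} = 0.}\label{f2}\\
&\texttt{h(X1,Y1) :- h(X,Y), v(X,X1), v(Y,Y1).}\label{f3}\\
&\texttt{:- p, d(X), not t$_1$(X), \dots, not t$_\ell$(X).}\label{f4}\\
&\texttt{:- h(X,Y), t$_i$(X), t$_j$(Y).}\label{f5}\\
&\texttt{:- v(X,Y), t$_i$(X), t$_j$(Y).}\label{f6}
\end{align}
with a constraint~\eqref{f5} for each horizontally incompatible pair $(i,j)$ and a constraint~\eqref{f6} for each vertically incompatible one.
Rule~\eqref{f3} is a familiar way of enforcing a grid \citep{otto}.

Consider a pair with $p\in I\setminus H$.
For \clingo, rule~\eqref{f1} is violated as soon as $H$ contains an atom $d(x)$.
For \dlv, rules~\eqref{f1} and~\eqref{f2} are violated only if some such $x$ lacks a successor in $H$.
These conditions differ only when $H$ contains a grid without a boundary, and $I$ then supplies a tiling of that grid.

\begin{proposition}\label{prop:finport}
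If $\theta$ is not periodic, then $\Gamma_\theta$ is finitely portable.
\end{proposition}

\begin{theorem}\label{thm:fin}
Let $\LL$ be an r.e.\ set of finite safe programs, each of which is finitely shared.
There is a tile set $\theta$ such that $\Gamma_\theta$ is finitely portable and no member of $\LL$ has the same finite \clingo-models as $\Gamma_\theta$.
\end{theorem}

\begin{proof}[Proof sketch]
We give a decidable test that is passed by every safe program with the same finite \clingo-models as $\Gamma_\theta$.
If $\theta$ is periodic, then a program that passes has both a large bare torus and its tiled extension as models, but rejects the pair formed by the two.
By Proposition~\ref{prop:basic}(b), it is not finitely shared.
Searching $\LL$ for programs that pass would therefore enumerate the tile sets that are not periodic.
Complete proofs of all results are in the appendix.
\end{proof}

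The safety of the members of $\LL$ cannot be dropped from this theorem.

\begin{proposition}\label{prop:mrdp}
There is an r.e.\ set $\LL$ of finite, finitely portable programs such that every finite, safe, finitely portable program has the same finite \clingo-models as some member of $\LL$.
\end{proposition}

The construction adds to a program one unsafe constraint, which removes all models exactly when the program is not finitely portable.
A lower bound for unrestricted programs has to defeat such self-checking devices.

\section{Arbitrary Programs and Interpretations}\label{sec:inf}

The starting point of our second construction is the rule
\begin{align}
\texttt{p :- \#count\{X : q(X), not r(X)\} = sup.}\label{key}
\end{align}
The two semantics agree on it whenever $H$ and $I$ agree on $r$.
We force them to agree on $r$ by defining $r$ through recursion on a well-founded tree.
The reason for portability is then a transfinite induction, whose length we can choose.

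\paragraph{Trees.}
Fix a uniformly computable sequence of strict linear orders $\lhd_n$ on $\N$ such that
\[
\WO=\{n : {\lhd_n}\text{ is a well-order}\}
\]
is $\Pi^1_1$-complete, and hence not $\Sigma^1_1$.
Such a sequence exists by classical results of Kleene and Spector \citep[see][]{sacks}.
Add to each order a greatest element $\infty$.

We define a tree $T_n$ of finite sequences of natural numbers, some of which have a \emph{tag}.
The root $\varepsilon$ has tag $\infty$.
A node $x$ with tag $\beta$ has a child $xj$ for every $j\in\N$.
The tag of $xj$ is the $\lhd_n$-greatest member of $\{\gamma\in\N:\gamma\le j,\ \gamma\lhd_n\beta\}$.
If this set is empty, then $xj$ has no tag and is a \emph{leaf}.
Tagged nodes of even depth are \emph{or-nodes}, and those of odd depth are \emph{and-nodes}.
The tree is decidable uniformly in $n$.
Tags decrease along branches, so $T_n$ is well-founded when $n\in\WO$.
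We work with the forest $\N\times T_n$ and identify its nodes with natural numbers through a computable bijection between $\N\times\N^{<\omega}$ and $\N$.

\paragraph{Describing the forest.}
A finite program $\mathit{Base}_n$ describes the forest by predicates \texttt{leaf/1}, \texttt{or/1}, \texttt{and/1} and \texttt{child/3}, where \texttt{child(X,J,Y)} says that \texttt{Y} is child number \texttt{J} of \texttt{X}.
It defines the successor relation on $\N$ by
\begin{align*}
&\texttt{next(0,1).}\\
&\texttt{next(Y,Z) :- next(X,Y), Y < Z, \#count\{U : Y < U, U < Z\} = 0.}
\end{align*}
Horn rules over $0$ and \texttt{next} define every r.e.\ relation on $\N$, for instance by simulating a counter machine with one predicate for each instruction \citep[cf.][]{tarnlund}.
For each of the four predicates $b$, the program includes such rules for $b$ and for its complement $b'$ among the tuples of natural numbers, using fresh predicates for the simulation.
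It also includes, for each argument position $i$, the constraints
\begin{align*}
&\texttt{:- $b(\mathbf X)$, $b'(\mathbf X)$.}\qquad\texttt{:- $b(\mathbf X)$, $X_i$ < 0.}\\
&\texttt{:- $b(\mathbf X)$, \#count\{U : 0 < U, U < $X_i$\} = sup.}
\end{align*}
Let $B_n$ be the least interpretation closed under the rules of $\mathit{Base}_n$ other than the constraints.
It is a model of $\mathit{Base}_n$.
Every \clingo- or \dlv-model $\pr{H,I}$ of $\mathit{Base}_n$ has $B_n\subseteq H$.
By the constraints, the four predicates then have exactly their intended extensions in both $H$ and $I$.

\paragraph{The programs.}
The program $\Pi_n$ consists of $\mathit{Base}_n$, rule~\eqref{key}, and
\begin{align}
&\texttt{:- r(X), not leaf(X), not or(X), not and(X).}\label{dom}\\
&\texttt{r(X) :- leaf(X), not s(X).}\label{l1}\\
&\texttt{:- r(X), s(X).}\label{l2}\\
&\texttt{r(X) :- or(X), child(X,J,Y), r(Y).}\label{o1}\\
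&\texttt{:- or(X), r(X), \#count\{Y : child(X,J,Y), r(Y)\} = 0.}\label{o2}\\
&\texttt{first(X,0) :- and(X).}\label{a1}\\
&\texttt{first(X,K) :- first(X,J), next(J,K), child(X,J,Y), r(Y).}\label{a2}\\
&\texttt{r(X) :- and(X), \#count\{J : first(X,J)\} = sup.}\label{a3}\\
&\texttt{:- and(X), r(X), child(X,J,Y), not r(Y).}\label{a4}
\end{align}
These rules make $r$ hold at an or-node iff it holds at some child, and at an and-node iff it holds at all children.
Every rule of $\Pi_n$ except~\eqref{key} is positive or a constraint.

\begin{proposition}\label{prop:port}
If $n\in\WO$, then $\Pi_n$ is portable.
\end{proposition}

\begin{theorem}\label{thm:inf}
Let $\LL$ be a $\Sigma^1_1$ set of finite extended programs, each of which is shared.
There is an $n$ such that $\Pi_n$ is portable and is not strongly equivalent to any union, finite or infinite, of members of $\LL$.
\end{theorem}

\begin{proof}[Proof sketch]
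We test a program on generic interpretations, in the sense of Baire category.
The test is arithmetical, and any union equivalent to $\Pi_n$ has a member that passes it.
If $n\notin\WO$, then two generic labelings of the forest can agree on all leaves and differ at infinitely many roots.
A \dlv\ body is evaluated in $H$ and $I$ separately, so a program that passes the test must also reject some pairs built from two such labelings.
Under \clingo, the rejection survives when $H$ is suitably enlarged to a model.
This contradicts Proposition~\ref{prop:basic}(b), so no shared program passes when $n\notin\WO$.
If the theorem failed, $\WO$ would therefore be $\Sigma^1_1$.
\end{proof}

Taking for $\LL$ the programs that consist of one positive rule or one constraint answers the first question of the introduction.
Some finite portable program is not strongly equivalent to any set of positive rules and constraints, even an infinite and extended one.
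The theorem also limits what a verification tool can establish.

\begin{corollary}
Consider a sound proof system with an r.e.\ set of theorems of the form ``the \clingo-models of $\Pi$ are the \dlv-models of $\Pi'$'', where $\Pi$ and $\Pi'$ are finite extended programs.
There is a portable program $\Pi_n$ such that the system proves no such statement for any $\Pi$ strongly equivalent to $\Pi_n$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:inf} to the set of programs $\Pi$ for which some such statement is provable.
\end{proof}

\section{Discussion and Conclusions}

The criterion of \citet{fh} describes the common fragment of \clingo\ and \dlv\ exactly.
We have shown that no syntactic condition can replace it, even up to strong equivalence.
Positivity can be relaxed, but every effective relaxation that guarantees portability loses expressive power.

The assumptions on the complexity of $\LL$ cannot be replaced by their duals.
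The finite safe programs that are finitely portable form a co-r.e.\ set, and the finite portable programs form a $\Pi^1_1$ set.
Both theorems concern strong equivalence, where every predicate is visible to the context.
They do not restrict translations that introduce hidden predicates.

One intermediate case remains open.
Solvers also treat a variable \texttt{N} as safe when it is bound by an assignment such as \texttt{\#count\{\dots\} = N}.
Theorem~\ref{thm:inf} covers these programs, but we do not know whether Theorem~\ref{thm:fin} extends to them.

\appendix
\section{Proof of Results}

\subsection{Basic Properties}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
(a) Under either semantics, a body satisfied by $\pr{H,I}$ is satisfied by $I$.
Hence a pair is a \clingo- or \dlv-model of a constraint iff $I$ is a model of it.
For positive rules, we compare the body literals.
Since $H\subseteq I$, both semantics evaluate an atom in $H$ and a negated atom in $I$.
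For an aggregate atom without negation we have $S(H,I)=S(H,H)$, so both require it to hold in $H$ and in $I$.

(b) Let the \clingo-models of $\Pi$ be the \dlv-models of $\Pi'$.
Looking at $\pr{H,H}$ and $\pr{I,I}$ shows that $H$ and $I$ are models of $\Pi'$.
If $\pr{H,I}$ \dlv-satisfies the body of an instance of $\Pi'$, then $H$ satisfies that body and so contains a head atom.
Thus $\pr{H,I}$ is a \dlv-model of $\Pi'$ and a \clingo-model of $\Pi$.
If $I$ is finite, the argument uses only finite pairs.
\end{proof}

\subsection{Proofs of Section~\ref{sec:fin}}

\begin{proof}[Proof of Proposition~\ref{prop:finport}]
Let $\pr{H,I}$ be finite.
By Proposition~\ref{prop:basic}(a), we may assume that $I$ is a model of $\Gamma_\theta$ and that the pair satisfies \eqref{f3}--\eqref{f6} under both semantics.
Put $D=\{x:d(x)\in H\}$.
Rules~\eqref{f1} and~\eqref{f2} hold under both semantics if $p\in H$ or $D=\emptyset$.
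They also hold if $p\notin I$, because their bodies are then false in $I$.
It remains to consider $p\in I\setminus H$ and $D\neq\emptyset$.
Then the pair is not a \clingo-model of~\eqref{f1}.

Suppose that it is a \dlv-model of~\eqref{f1} and~\eqref{f2}.
The counts in $I$ are $0$, so in $H$ every member of $D$ has an $h$-successor and a $v$-successor in $D$.
Choose $g:D\to D$ with $v(x,g(x))\in H$.
Since $D$ is finite, it contains an $h$-cycle $x_0,\dots,x_{a-1}$ of $H$.
By~\eqref{f3}, every row $g^j(x_0),\dots,g^j(x_{a-1})$ is a closed $h$-walk of $H$.
Two of these rows coincide, say rows $j$ and $j+b$ with $b>0$.
By~\eqref{f4}, we can choose for each $x\in D$ a tile $i$ with $t_i(x)\in I$.
By~\eqref{f5} and~\eqref{f6}, rows $j,\dots,j+b-1$ then yield a tiling of the $a\times b$ torus, and thus of the $ab\times ab$ torus.
This contradicts the assumption on $\theta$.
\end{proof}

For a finite safe program and a finite pair, only substitutions by terms that occur in the pair can satisfy a body or contribute a tuple.
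It is therefore decidable whether the pair is a \clingo-model, and whether it is a \dlv-model.

Given a finite safe program $\Pi$, compute symbolic constants $c_0<c_1<\cdots$ above all symbolic constants of $\Pi$.
An interpretation is \emph{plain} if it is finite and all its arguments are among the $c_i$.
An instance is \emph{plain} if its global variables are replaced by such constants.
By safety, the other instances have false bodies in plain interpretations.
For a set $C$ of constants, $I|C$ consists of the atoms of $I$ all of whose arguments are in $C$.

\begin{lemma}\label{lem:plain}
From a finite safe program $\Pi$ one can compute a first-order sentence $\varphi$ and a number $k$ with the following properties, for all plain $H\subseteq I$.
\begin{enumerate}
\item[(a)] Being a model or a \clingo-model of $\Pi$ is invariant under order-preserving renamings of the $c_i$.
\item[(b)] If some constant occurs in $I$, then $I$ is a model of $\Pi$ iff $\varphi$ holds in the structure formed by the constants of $I$, their order, and the relations of $I$.
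\item[(c)] Choose at most one plain instance of each rule. There is a set $C$ of at most $k$ constants such that, for all $C'\supseteq C$, each body literal of the chosen instances has the same truth value in $I$ and $I|C'$, and the same \clingo\ truth value in $\pr{H,I}$ and $\pr{H|C',I|C'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b\geq1$ exceed the absolute values of all numerals in $\Pi$.
Consider an aggregate atom of a plain instance, and let $S$ be $S(H,I)$ or $S(I,I)$.
By safety, each tuple of $S$ is produced by a substitution whose values occur in $I$.
So $S$ is finite.
All its tuples have the same weight $w$, because the first term of the element is either a fixed ground term or a variable with a symbolic value.
The aggregate has value $|S|$ or $w|S|$, and its guard is a ground term of $\Pi$ or some $c_i$.
The outcome of the comparison is therefore a computable function of $\min(|S|,b)$, the same for all plain instances of the rule.

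An atom that has a ground term of $\Pi$ as an argument is false in $I$.
A comparison between such a term and $c_i$ has a value independent of $i$.
This gives (a).
It also gives (b), since for each $j\le b$ the condition $|S(I,I)|\geq j$ is first-order in the global variables.

For (c), put into $C$ the values of the global variables.
For each of the sets $S$, add the values of substitutions that produce $\min(|S|,b)$ distinct tuples.
The size of $C$ is bounded by a number computable from $\Pi$.
By safety, restriction to $C'$ keeps exactly those successful substitutions whose values lie in $C'$.
Hence it preserves each $\min(|S|,b)$.
It also preserves the basic literals of the chosen bodies.
\end{proof}

For $m\geq2$, name the point $(i,j)$ of the $m\times m$ torus by $c_{im+j}$, where $0\le i,j<m$.
Let $G_m$ consist of the atoms $d(x)$ for all points, and the atoms $h(x,y)$ and $v(x,y)$ for the horizontal and vertical successor relations.
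It is a model of every $\Gamma_\theta$.

Let $\rho$ be the quantifier rank of $\varphi$, and put $m_0=2^{2\rho+1}$.
The points of $G_m$ are ordered lexicographically, and the successor modulo $m$ is definable with one quantifier in the linear order of size $m$.
Thus the truth of $\varphi$ in $G_m$ is expressed by a sentence of rank at most $2\rho+1$ about that order, independent of $m$.
Finite linear orders of size at least $2^r$ agree on all sentences of rank $r$ \citep[Theorem~3.6]{libkin}.
Consequently,
\begin{equation}
\text{if $G_{m_0}$ is a model of $\Pi$, then so is $G_m$ for every $m\ge m_0$.}\label{pump}
\end{equation}

A \emph{patch} is a plain model of $\Gamma_\theta$ that contains $p$ and uses only the predicates of $\Gamma_\theta$.
Restrictions and order-preserving renamings of patches are patches.
We say that $\Pi$ \emph{passes the test for $\theta$} if
\begin{enumerate}
\item[(F1)] every patch $I$ with arguments among $c_0,\dots,c_k$ is a model of $\Pi$, and for no $d(z)\in I$ is $\pr{\{d(z)\},I}$ a \clingo-model of $\Pi$; and
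\item[(F2)] $G_{m_0}$ is a model of $\Pi$.
\end{enumerate}
This is decidable.
The pairs in (F1) violate~\eqref{f1}, so $\Pi$ passes if it has the same finite \clingo-models as $\Gamma_\theta$.

\begin{lemma}\label{lem:finobs}
If $\theta$ is periodic, then no finite, safe, finitely shared program passes the test for $\theta$.
\end{lemma}

\begin{proof}
Suppose that $\Pi$ does.
Repeating a periodic tiling, we can tile an $m\times m$ torus with $m\ge m_0$.
Let $I$ be the patch obtained from $G_m$ by adding $p$ and the atoms $t_i(x)$ of this tiling.
By (F2) and~\eqref{pump}, $G_m$ is a model of $\Pi$.
So is $I$: by Lemma~\ref{lem:plain}(c), a violated instance would remain violated in a restriction of $I$ to at most $k$ constants, contrary to (F1) and Lemma~\ref{lem:plain}(a).
By Proposition~\ref{prop:basic}(b), $\pr{G_m,I}$ is a \clingo-model of $\Pi$.

Fix a point $z$ and put $H=\{d(z)\}$.
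Apply Lemma~\ref{lem:plain}(c) to $\pr{H,I}$ and the instances that replace every global variable by $z$, and let $C'=C\cup\{z\}$.
By (F1) and Lemma~\ref{lem:plain}(a), $I|C'$ is a model of $\Pi$ and $\pr{H,I|C'}$ is not a \clingo-model.
So this pair satisfies the body of an instance $R$ whose head is not in $H$.
By safety, $R$ replaces every global variable by $z$.
Hence $\pr{H,I}$ also satisfies the body of $R$.

We claim that $\pr{G_m,I}$ satisfies it too.
Unnegated atoms remain true, and comparisons and negated literals do not depend on the first component.
Consider an unnegated aggregate atom.
If the unnegated atoms of its element use only $d$, $h$ and $v$, then $S(G_m,I)=S(I,I)$.
Otherwise $S(G_m,I)=\emptyset=S(H,I)$.
In both cases the aggregate atom remains satisfied, which proves the claim.

If the head of $R$ is an atom, each of its arguments is $z$ or a ground term of $\Pi$.
The only atom of this kind in $G_m$ is $d(z)$, which is not the head of $R$.
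So $\pr{G_m,I}$ violates $R$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
The set of all $\theta$ for which some member of $\LL$ passes the test is r.e.
By Lemma~\ref{lem:finobs}, it contains no periodic tile set.
It must therefore omit some $\theta$ that is not periodic.
No member of $\LL$ has the same finite \clingo-models as this $\Gamma_\theta$, which is finitely portable by Proposition~\ref{prop:finport}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mrdp}]
The finite safe programs that are not finitely portable form an r.e.\ set, and every r.e.\ set is Diophantine \citep{mat}.
So from a finite safe $\Pi$ we can compute a system of equations of the forms $X=c$, $X+Y=Z$ and $XY=Z$, with constants $c\in\N$, that is solvable in $\N$ iff $\Pi$ is not finitely portable.
Form one constraint $C_\Pi$ whose body contains the equations $X=c$ and the following literals:
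\begin{align*}
&\texttt{X < sup, \#count\{U : 0<U, U<=X\} = X}&&\text{for each unknown $X$},\\
&\texttt{X <= Z, \#count\{U : X<U, U<=Z\} = Y}&&\text{for $X+Y=Z$},\\
&\texttt{\#count\{U,V : 0<U, U<=X, 0<V, V<=Y\} = Z}&&\text{for $XY=Z$}.
\end{align*}
The first line holds exactly for natural numbers, so some instance has a true body iff the system is solvable.
If $\Pi$ is finitely portable, adding $C_\Pi$ changes nothing.
Otherwise $\Pi\cup\{C_\Pi\}$ has no models, and is finitely portable for that reason.
Take for $\LL$ the set of all programs $\Pi\cup\{C_\Pi\}$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:inf}}

\begin{proof}[Proof of Proposition~\ref{prop:port}]
By Proposition~\ref{prop:basic}(a), it suffices to consider a pair $\pr{H,I}$ that satisfies all rules other than~\eqref{key} under both semantics.
By~\eqref{dom}, $r(x)\in I$ only if $x$ is a node.
We show by induction on the well-founded forest that $r(x)\in I$ implies $r(x)\in H$.

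If $x$ is a leaf, then $s(x)\notin I$ by~\eqref{l2}, and~\eqref{l1} applies.
If $x$ is an or-node, then~\eqref{o2} gives a child $y$ with $r(y)\in I$.
By induction $r(y)\in H$, and~\eqref{o1} applies.
If $x$ is an and-node, then~\eqref{a4} and induction give $r(y)\in H$ for all children $y$.
By~\eqref{a1} and~\eqref{a2}, $\mathit{first}(x,j)\in H$ for all $j\in\N$.
The count in~\eqref{a3} is thus $\mathit{sup}$ in both $H$ and $I$, and that rule applies.

Hence $H$ and $I$ agree on $r$.
The aggregate of~\eqref{key} then has $S(H,I)=S(H,H)$, so the two semantics agree on this rule as well.
\end{proof}

\subsubsection*{Topological facts}

Sets of subsets of a countable set carry the product topology.
We use the Baire category theorem and the fact that a nonmeager Borel set is comeager in some nonempty open set.
A continuous map is \emph{semi-open} if the image of every nonempty open set has nonempty interior.
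Under such a map, preimages of dense open sets are dense and open, so preimages of comeager sets are comeager.
The restriction of a semi-open map to an open set is semi-open.
A countable product of semi-open maps, all but finitely many of them onto, is semi-open, as one sees on basic open sets.

A set $M$ of pairs is \emph{increasing} if $\pr{H,I}\in M$ and $H\subseteq H'\subseteq I$ imply $\pr{H',I}\in M$.
The next lemma is the structural property of \clingo\ on which the proof rests.

\begin{lemma}\label{lem:tame}
For every extended program, the set of pairs that are not \clingo-models is a countable union of sets $C\cap M$ with $C$ closed and $M$ increasing.
\end{lemma}

\begin{proof}
The class of such unions is closed under countable unions and finite intersections.
It contains every condition on $I$ alone, since such a condition is increasing.
There are countably many instances, and ``$H$ contains no head atom'' is a closed condition.
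So it suffices to treat the satisfaction of a single body literal.

Atoms give increasing sets.
Comparisons and negated literals are conditions on $I$ alone.
For an aggregate atom, the only remaining condition is $\texttt{op}(S(H,I))\prec u$.
By $(*)$, it is a countable union of conditions of the forms ``$S(H,I)\cap\Omega$ is infinite'' and ``$S(H,I)\cap\Omega=F$'', with $F\subseteq\Omega$ finite.
For each tuple $t$, the condition $t\in S(H,I)$ is open and increasing.
So the first form is increasing.
The second is the intersection of the increasing condition $F\subseteq S(H,I)$ and the closed condition $S(H,I)\cap\Omega\subseteq F$.
\end{proof}

\subsubsection*{Labelings}

Fix $n$.
Two nodes of $T_n$ are \emph{neighbors} if one is a child of the other.
Write $x\sqsubseteq y$ if $x=y$, or if $x$ and $y$ are neighbors and $x$ has odd depth.
This is a partial order in which the root is maximal.
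We write ${\uparrow}D$ and ${\downarrow}D$ for upward and downward closures.
A \emph{labeling} is an upward closed set $r\subseteq T_n$, and $X$ is the compact space of labelings.
A labeling is \emph{exact} if it contains an or-node iff it contains some child of it, and an and-node iff it contains all its children.

\begin{lemma}\label{lem:exact}
The exact labelings are comeager in $X$.
\end{lemma}

\begin{proof}
Upward closure gives one direction of each equivalence.
It remains to require, for an or-node $x$, that $x\notin r$ or some child is in $r$, and for an and-node $x$, that $x\in r$ or some child is not in $r$.
These countably many conditions are open.
To see that they are dense, suppose that $r$ violates the condition at $x$, and let $F$ be a finite set of nodes.
Choose a child $y$ of $x$ such that neither $y$ nor any child of $y$ is in $F$.
Take $r\cup{\uparrow}\{y\}$ if $x$ is an or-node, and $r\setminus{\downarrow}\{y\}$ if it is an and-node.
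This labeling agrees with $r$ on $F$ and meets the condition.
\end{proof}

Let $N$ be the set of nodes whose tag begins an infinite $\lhd_n$-descending sequence.
It contains no leaf, and it contains the root if $n\notin\WO$.
Each $x\in N$ has only finitely many neighbors outside $N$.
Indeed, some $\gamma\in\N$ below the tag of $x$ also begins such a sequence, and for all $j\geq\gamma$ the tag of $xj$ is $\gamma$ or above it.
Consider the compact space
\[
P=\{(r',r)\in X^2 : r'\subseteq r\text{ and }r\setminus r'\subseteq N\}.
\]
The next lemma says that both members of a generic element of $P$ are generic labelings.
It is in the spirit of the retagging lemma of \citet{steel}.

\begin{lemma}\label{lem:proj}
Both projections from $P$ to $X$ are semi-open.
\end{lemma}

\begin{proof}
Let $O\subseteq P$ be open and let $(e',e)\in O$.
Choose a finite set $F$ of nodes such that every element of $P$ that agrees with $(e',e)$ on $F$ is in $O$.
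Add to $F$ all neighbors outside $N$ of the nodes in $F\cap N$.
This keeps $F$ finite and does not change $F\cap N$.
Put $D=F\cap(e\setminus e')$.
Then $D\subseteq N$, and every neighbor of a node of $D$ lies in $F\cup N$.

Let $r$ be any labeling that agrees with $e$ on $F$, and put $r'=r\setminus{\downarrow}D$.
This is a labeling.
Since $e'$ is upward closed and disjoint from $D$, it is disjoint from ${\downarrow}D$.
Hence $r'$ agrees with $e'$ on $F$.
A node of $r\setminus r'$ either lies in $F$, and then in $D$, or is a neighbor of a node of $D$ that lies outside $F$.
In both cases it is in $N$.
So $(r',r)\in O$, and the second projection of $O$ contains a neighborhood of $e$.

Similarly, let $r'$ be any labeling that agrees with $e'$ on $F$, and put $r=r'\cup{\uparrow}D$.
Since ${\uparrow}D\subseteq e$, the labeling $r$ agrees with $e$ on $F$.
As before $r\setminus r'\subseteq N$, so $(r',r)\in O$.
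\end{proof}

\subsubsection*{The generic test}

Let $W=X\times\{0,1\}$.
Call $(r,c)\in W$ \emph{active} if $c=1$ and $\varepsilon\notin r$, and let $W_0$ be the clopen set of inactive elements.
Put
\[
Z=W^{\N},\qquad Z_k=\{a\in Z : a_i\in W_0\text{ for all }i\geq k\}.
\]
Category in $Z_k$ always refers to the space $Z_k$ itself.
For $a=(r_i,c_i)_{i\in\N}\in Z$, call a node $(i,x)$ of the forest \emph{true} if $x\in r_i$.
The interpretation $J(a)$ consists of $B_n$ and the atoms
\begin{itemize}
\item $r(y)$ for the true nodes $y$, and $s(y)$ for the leaves $y$ that are not true;
\item $\mathit{first}(y,j)$ for the and-nodes $y$ and $j\in\N$ such that children $0,\dots,j-1$ of $y$ are true;
\item $q(y)$ for the roots $y=(i,\varepsilon)$ with $c_i=1$.
\end{itemize}
Let $J^+(a)=J(a)\cup\{p\}$.
The maps $J$ and $J^+$ are continuous.
Since $N$ contains no leaf, we have, for $a'=(r'_i,c'_i)_{i\in\N}$,
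\begin{equation}
J(a')\subseteq J(a)\quad\text{if $(r'_i,r_i)\in P$ and $c'_i\le c_i$ for all $i$.}\label{mono}
\end{equation}

An extended program $\Pi$ \emph{passes the test for $n$} if
\begin{enumerate}
\item[(G1)] for a nonmeager set of $a\in Z$, the interpretation $J^+(a)$ is a model of $\Pi$ and $\pr{J(a),J^+(a)}$ is not a \clingo-model of $\Pi$; and
\item[(G2)] for every $k$ and a comeager set of $a\in Z_k$, the interpretation $J(a)$ is a model of $\Pi$.
\end{enumerate}

\begin{lemma}\label{lem:pass}
If $\Pi_n$ is strongly equivalent to the union of a set $\mathcal M$ of finite extended programs, then some member of $\mathcal M$ passes the test for $n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:exact}, the sequences $a$ all of whose labelings are exact are comeager in $Z$ and in each $Z_k$.
For such $a$, both $J(a)$ and $J^+(a)$ satisfy $\mathit{Base}_n$ and \eqref{dom}--\eqref{a4}.
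Rule~\eqref{key} holds in $J^+(a)$.
It holds in $J(a)$ when $a\in Z_k$, because its aggregate counts the active coordinates.
Every model of $\Pi_n$ is a model of every member of $\mathcal M$.
So each member satisfies (G2) and has $J^+(a)$ as a model for comeager many $a\in Z$.

The active elements form a nonempty open subset of $W$, so comeager many $a\in Z$ have infinitely many active coordinates.
For these $a$, the pair $\pr{J(a),J^+(a)}$ violates~\eqref{key}, and hence some member of $\mathcal M$.
Since $\mathcal M$ is countable, one member is violated for a nonmeager set of $a$.
This member satisfies (G1).
\end{proof}

\begin{lemma}\label{lem:arith}
The relation ``the finite extended program $\Pi$ passes the test for $n$'' is arithmetical.
\end{lemma}

\begin{proof}
We use the standard definability of category quantifiers \citep{kechris}.
Membership in $J(a)$ is arithmetical in $a$ and $n$.
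The definitions of models and \clingo-models quantify only over finite objects: instances, substitutions, tuples and finite sets of tuples.
So the conditions on $a$ in (G1) and (G2) are given by two fixed arithmetical formulas with the set parameter $a$ and the number parameters $n$ and $\Pi$.

View $a$ as a family of bits, with one bit for each $(i,x)\in\N\times\N^{<\omega}$ and one for each $c_i$.
The spaces $Z$ and $Z_k$ are defined by requiring the bits of non-nodes to be $0$ and the other bits to respect a decidable partial order.
For $Z_k$, this order also places $c_i$ below the root $(i,\varepsilon)$ when $i\geq k$.
For a finite partial assignment $\sigma$, let $[\sigma]$ be the set of its extensions in the space.
It is nonempty iff $\sigma$ does not itself violate these requirements, which is decidable uniformly in $n$ and $k$.

For $[\sigma]\neq\emptyset$, write $\sigma\Vdash\psi$ if $\psi$ holds on a comeager subset of $[\sigma]$.
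For atomic $\psi$ this is decidable, since $\psi$ concerns at most one bit.
The relation commutes with conjunction and with universal number quantifiers.
Finally, $\sigma\Vdash\neg\psi$ iff there is no $\sigma'\supseteq\sigma$ with $[\sigma']\neq\emptyset$ and $\sigma'\Vdash\psi$.
By induction, $\sigma\Vdash\psi$ is an arithmetical relation of $\sigma$, $n$, $k$ and the number parameters, for each fixed $\psi$.
Taking $\sigma$ empty expresses ``comeager'', and hence also ``nonmeager''.
\end{proof}

\begin{lemma}\label{lem:obs}
If $n\notin\WO$, then no shared extended program passes the test for $n$.
\end{lemma}

\begin{proof}
Suppose that $\Pi$ passes and that its \clingo-models are the \dlv-models of $\Pi'$.
Then $\Pi$ and $\Pi'$ have the same models.
Note that $\varepsilon\in N$.

\smallskip\noindent\emph{Step 1: one \dlv\ instance rejects many pairs.}
For each instance of $\Pi'$, consider the Borel set of those $a\in Z$ such that $J^+(a)$ is a model of $\Pi'$, both $J(a)$ and $J^+(a)$ satisfy the body, and $J(a)$ contains no head atom.
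By (G1), one of these countably many sets is nonmeager; call it $E$.
It is comeager in some set
\[
U=U_0\times\dots\times U_{m-1}\times W\times W\times\cdots
\]
with each $U_i$ nonempty and clopen.
Since \dlv\ evaluates the body in the two components separately,
\begin{equation}
\text{if $a',a\in E$ and $J(a')\subseteq J^+(a)$, then $\pr{J(a'),J^+(a)}$ is not a \clingo-model of $\Pi$.}\label{rect}
\end{equation}

\smallskip\noindent\emph{Step 2: a space of such pairs.}
Let $Q$ be the space of all $(r',c',r,c)$ with $(r',r)\in P$ and bits $c'\le c$.
Define three maps from $Q$ to $W$:
\[
\lo(r',c',r,c)=(r',c'),\qquad \md(r',c',r,c)=(r,c'),\qquad \hi(r',c',r,c)=(r,c).
\]
They are semi-open by Lemma~\ref{lem:proj}.
Let $Q_0=\md^{-1}(W_0)$, which is clopen.
Then
\begin{itemize}
\item $\lo$ maps $Q_0$ onto $W$, since $(r,c)$ is the image of $(r,c,r\cup\{\varepsilon\},c)$;
\item $\hi$ maps $Q_0$ onto $W$, since $(r,c)$ is the image of $(r,0,r,c)$;
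\item $\md$ maps $Q_0$ onto $W_0$, since $(r,c)$ is the image of $(r,c,r,c)$.
\end{itemize}
The first item is where $\varepsilon\in N$ is used.

Let $Y=\prod_i Y_i$, where $Y_i=\lo^{-1}(U_i)\cap\hi^{-1}(U_i)$ for $i<m$ and $Y_i=Q_0$ for $i\geq m$.
Each factor is compact and contains elements of the form $(r,c,r,c)$, so $Y$ is compact and nonempty.
Applied to all coordinates, $\lo$ and $\hi$ give semi-open maps from $Y$ to $U$.
For $k\geq m$, let $\mix_k:Y\to Z_k$ apply $\lo$ to the coordinates $i<k$ and $\md$ to the others.
This map is semi-open as well.
By (G2), the following set is therefore comeager in $Y$:
\[
G=\{y : \lo(y),\hi(y)\in E,\text{ and }J(\mix_k(y))\text{ is a model of $\Pi$ for all }k\geq m\}.
\]
By~\eqref{mono}, $\Phi(y)=\pr{J(\lo(y)),J^+(\hi(y))}$ defines a continuous map from $Y$ to pairs.
By~\eqref{rect}, $\Phi(y)$ is not a \clingo-model of $\Pi$ for any $y\in G$.

\smallskip\noindent\emph{Step 3: enlarging the first component.}
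By Lemma~\ref{lem:tame} and the Baire category theorem, there are a closed set $C$ and an increasing set $M$ such that $C\cap M$ contains no \clingo-model of $\Pi$, and $G\cap\Phi^{-1}(C\cap M)$ is dense in some nonempty open $O\subseteq Y$.
Since $\Phi^{-1}(C)$ is closed, $\Phi(O)\subseteq C$.
Choose $y\in O\cap G$ with $\Phi(y)\in M$.
Choose $k\geq m$ such that $O$ contains all points of $Y$ that agree with $y$ on the coordinates below $k$.

Obtain $y^*$ from $y$ by replacing each coordinate $(r',c',r,c)$ of index at least $k$ by $(r,c',r,c)$.
The new coordinates are in $Q_0$, so $y^*\in O$ and $\Phi(y^*)\in C$.
Moreover,
\[
\Phi(y^*)=\pr{J(\mix_k(y)),J^+(\hi(y))},
\]
and $J(\lo(y))\subseteq J(\mix_k(y))$ by~\eqref{mono}.
Since $M$ is increasing, $\Phi(y^*)\in M$.
Thus $\Phi(y^*)$ is not a \clingo-model of $\Pi$.
But both its components are models of $\Pi$, because $y\in G$.
This contradicts Proposition~\ref{prop:basic}(b).
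\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Let $A$ be the set of all $n$ such that some member of $\LL$ passes the test for $n$.
By Lemma~\ref{lem:arith}, $A$ is $\Sigma^1_1$.
By Lemma~\ref{lem:obs}, $A\subseteq\WO$.
Since $\WO$ is not $\Sigma^1_1$, there is an $n\in\WO\setminus A$.
The program $\Pi_n$ is portable by Proposition~\ref{prop:port}.
By Lemma~\ref{lem:pass}, it is not strongly equivalent to any union of members of $\LL$.
\end{proof}

\end{document}
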